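# Sharp Lower Bounds on the Departure from Equilibrium of Continuous-Time SGD in Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how far the equilibrium description of learning proposed by Dutta and Rakshit can be made exact. It considers their regression model with $K\ge2$ independent parameters, trained by continuous-time stochastic gradient descent (SGD) with the full parameter-dependent diffusion matrix. At any fixed temperature $T$, the steady state is proved to be an equilibrium if and only if the second and fourth moments of the basis functions are rotation invariant. Equilibrium therefore excludes a bias unit and requires at least $K(K+1)/2$ distinct inputs, a bound of optimal order. For every other architecture-dataset pair, the entropy production is asymptotic to $cT^2$ or $cT^4$ as $T\to0$, with an explicit constant $c>0$. Both exponents occur. The same lower bound holds for the mean-square force left unexplained by any potential.

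## I. Introduction

A statistical description of learning is simplest when the parameters settle into equilibrium. The steady state then carries no probability current, and one potential accounts for all the forces. Dutta and Rakshit [1] proposed to estimate the learning capability of a network in this way, before training. They expressed the diffusion matrix of SGD through the architecture-dataset matrix $A^\infty$ and a fourth-rank moment tensor. Assuming a Gaussian steady state at equilibrium, they obtained a parameter variance of order $1/(\beta\det A^\infty)$, where $\beta$ is the inverse temperature. Sending one eigenvalue of $A^\infty$ to zero then led to a trade-off between variance and convergence rate. This paper asks which architecture-dataset pairs admit an equilibrium, and how closely the others can approach one.

Earlier work has treated the question from two directions. Chaudhari and Soatto [2] attributed steady currents to anisotropic noise. The first line of work studies these currents with the diffusion matrix frozen at the minimum [3–7]. The current then vanishes when that matrix commutes with the Hessian. In the model of [1] the two matrices are proportional at the minimum, so this test predicts equilibrium for every pair.

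The second line of work keeps the dependence of the noise on the parameters. Power-law steady states and tail estimates are known for one parameter [8] and for simplified noise models [9, 10]. For the exact diffusion matrix, Schertzer and Pillaud-Vivien [11] proved convergence and heavy tails. To our knowledge, neither a criterion for equilibrium nor the order of the entropy production was known for the exact matrix. The irreversibility of a finite update step, studied in [12], is a different quantity.

The paper gives both the criterion and the order. The criterion must hold at a single temperature, where currents of different orders in $T$ could cancel, so it cannot be read off from an expansion in $T$. The proof instead examines the complex poles of the force along an extremal direction. It is related in spirit to the algebraic treatment of reversible polynomial diffusions by Bakry, Orevkov and Zani [13].

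Section II sets up the model, and Section III classifies its equilibria. Section IV derives the bound on the dataset. Section V gives the sharp bound on entropy production, and Section VI summarizes the results. The proofs are in the Appendix.

## II. Mathematical background

Following [1], the network and the labels are
$$c(\alpha;x)=\sum_{\mu=1}^K\alpha^\mu\phi_\mu(x),\qquad \hat y=c(\bar\alpha;x)+\xi .$$
The $K\ge2$ parameters are independent, which is the case $G=I$ of [1]. Given $x$, the noise $\xi$ has mean zero and constant variance $\sigma^2>0$. The input distribution is arbitrary, and $\langle\cdot\rangle$ denotes the average over it. The standing assumptions are that $\langle|\phi|^4\rangle<\infty$ and that $A=A^\infty=\langle\phi\phi^\top\rangle$ is positive definite.

Put $\theta=(\alpha-\bar\alpha)/\sigma$. The mean squared error is $f=\sigma^2(1+\theta^\top A\theta)$. The covariance of the single-sample gradient $2(\sigma\phi\cdot\theta-\xi)\phi$ is $D^\infty=4\sigma^2D(\theta)$, where
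$$D(\theta)=A+C(\theta),\qquad C(\theta)=\big\langle(\phi\cdot\theta)^2\phi\phi^\top\big\rangle-A\theta\theta^\top A\succeq0. \tag{1}$$
This is Identity 1 of [1]. Taking the divergence of each row gives
$$\operatorname{div}C=B\theta,\qquad B=2\langle|\phi|^2\phi\phi^\top\rangle-A^2-(\operatorname{tr}A)A. \tag{2}$$

Continuous-time SGD [2] is the Itô equation $d\alpha=-\nabla f\,dt+\sqrt{2\beta^{-1}D^\infty}\,dW$. Here $\beta^{-1}=\eta/(2b)$ for learning rate $\eta$ and batch size $b$. After time is rescaled by a factor of two, the generator of $\theta$ is
$$L=T\sum_{i,j}D_{ij}\partial_i\partial_j-A\theta\cdot\nabla,\qquad T=2/\beta=\eta/b. \tag{3}$$

This diffusion is elliptic with smooth coefficients, and it does not explode. The following standard facts therefore apply [14, 15]. An invariant probability law, called a *steady state*, is unique if it exists. It is the limiting law from every starting point. It has a smooth positive density $\rho$ whose current
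$$J=-A\theta\,\rho-T\operatorname{div}(D\rho) \tag{4}$$
is divergence free. Conversely, a smooth probability density with $\operatorname{div}J=0$ is invariant.

The steady state is an *equilibrium* if $J\equiv0$. In [1] equilibrium is described by $\dot\alpha\to0$. Sample paths of a diffusion have no velocity, so the condition is read in its usual sense, as the vanishing of the mean velocity $J/\rho$.

An architecture-dataset pair is called *isotropic* if, for some $a,\kappa>0$,
$$A=aI,\qquad \langle\phi_i\phi_j\phi_k\phi_l\rangle=\kappa a^2(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}). \tag{5}$$
Since $\langle|\phi|^4\rangle\ge\langle|\phi|^2\rangle^2$, such a pair has $\kappa\ge K/(K+2)\ge1/2$.

## III. Architecture & equilibrium

The analysis uses the whitened variables $u=A^{1/2}\theta$ and $\psi=A^{-1/2}\phi$. Define
$$M_{ijkl}=\langle\psi_i\psi_j\psi_k\psi_l\rangle,\qquad R(u)=M(u,u,\cdot,\cdot)-uu^\top, \tag{6}$$
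so that $C(\theta)=A^{1/2}R(u)A^{1/2}$.

**Identity 1:** (See A) Suppose the steady state is an equilibrium. Then $S=T^{-1}I+A^{-1}B$ is symmetric, positive definite and commutes with $A$. The potential $U=-\log\rho$ satisfies
$$(I+R(u))\,A\nabla_uU=Su. \tag{7}$$

Equation (7) prescribes all $K$ derivatives of one function. The main step of the paper shows that it is solvable only if $Su$ is an eigenvector of $R(u)$ at every point.

**Lemma 1:** (See B) Let $A$ and $S$ be commuting symmetric positive definite matrices. If (7) has a smooth solution on $\mathbb R^K$, then for some $\epsilon\ge0$,
$$R(u)Su=Q(u)\,Su,\qquad Q(u)=\epsilon\,u^\top A^{-1}Su. \tag{8}$$

**Theorem 1:** (See C) Fix any $T>0$.

*Part 1.* A steady state of (3) is an equilibrium if and only if the architecture-dataset pair is isotropic.

*Part 2.* For an isotropic pair, a steady state exists if and only if
$$\nu=\frac{(aT)^{-1}-1-(K-4)\kappa}{3\kappa-1}>0 .$$
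It is the Student distribution $\rho\propto\big(1+a(3\kappa-1)|\theta|^2\big)^{-(\nu+K)/2}$. For $\nu>2$,
$$\operatorname{Cov}(\alpha)=\frac{\sigma^2T}{1-aT[(K+2)\kappa-1]}\,I. \tag{9}$$

The new content is the necessity in Part 1. Part 2 is a direct computation, and it has the form familiar from [8–10].

The theorem limits the equilibrium argument of [1] in two ways. An equilibrium is never Gaussian. Moreover, all eigenvalues of $A$ are equal at equilibrium, so one of them cannot be sent to zero alone. Their common value $a$ is the convergence rate of the mean, and for fixed $T$ and $\kappa$ the variance (9) *increases* with it.

## IV. Size of an equilibrium dataset

Condition (5) is a weighted form of the spherical design condition. The counting argument and the constructions used below are classical [16–19], and Theorem 1 turns them into statements about SGD.

**Corollary 1:** (See D) Suppose the steady state is an equilibrium at some temperature. Then:

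1. The constant function is not in the span of the basis functions. In particular, the network has no bias unit.
2. The input distribution is supported on at least $K(K+1)/2$ points.

The second bound is attained for $K=2,3,7,23$. Equilibrium is possible with $K(K+2)/2$ inputs when $K$ is a power of $4$, and with $O(K^2)$ inputs for every $K$.

The assumption of constant noise variance cannot be removed from Theorem 1.

**Example 1:** Let $\phi$ equal $(1,1)$, $(-1,1)$, $(0,\sqrt3)$ with probabilities $\frac14,\frac14,\frac12$ and noise variances $3,3,1$. Put $\theta=\alpha-\bar\alpha$, so that $D=\langle\xi^2\phi\phi^\top\rangle+C(\theta)$. Here $A=\operatorname{diag}(\frac12,2)$. With $F=3+\frac12\theta_1^2+\theta_2^2$, one finds
$$D=F\operatorname{diag}(\tfrac12,1),\qquad A\theta=\operatorname{diag}(\tfrac12,1)\nabla F .$$
The integrable density $\rho\propto F^{-1-1/T}$ therefore has $J=0$ for every $T>0$, although $A$ is not a multiple of $I$.

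## V. Entropy production of the steady state

Outside equilibrium, one may still hope that a well-chosen potential explains almost all of the force. For any smooth trial potential $U$, which may depend on $T$, define the residual force as in [2], together with its mean square:
$$j_U=-A\theta-T\operatorname{div}D+TD\nabla U,\qquad \mathcal E[U]=\int j_U^\top(TD)^{-1}j_U\;\rho\,d\theta. \tag{10}$$
For $U=-\log\rho$ one has $j_U=J/\rho$. The resulting value is the entropy production rate, denoted by $\mathcal E$.

**Lemma 2:** (See E) For all sufficiently small $T$, the steady state exists and $\mathcal E=\min_U\mathcal E[U]<\infty$.

This projection principle and its dual form in terms of test currents are known in stochastic thermodynamics [20]. The Appendix justifies them for the unbounded coefficients of (3).

To state the bound, choose coordinates with $A=\operatorname{diag}(a_i)$ and define the polynomial vector fields
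$$\omega_1(z)=A^{-1}\big(Bz-C(z)z\big),\qquad \omega_{k+1}(z)=-A^{-1}C(z)\,\omega_k(z). \tag{11}$$
Let $H_n$, $n\in\mathbb N_0^K$, be the orthonormal Hermite polynomials of the standard Gaussian density $\gamma$. The components of $\omega_k$ have unique finite expansions $\omega_{k,i}=\sum_{n:\,n_i\ge1}g_{n,i}\,\partial_iH_n$. Put
$$c_k=\sum_{n\ne0}\sum_ia_in_i\,(g_{n,i}-\bar g_n)^2,\qquad \bar g_n=\frac{\sum_ia_in_i\,g_{n,i}}{\sum_ia_in_i}. \tag{12}$$

Call a pair *split* if $\operatorname{Var}[(\phi\cdot\theta)^2]$ is a sum of functions, each depending only on the component of $\theta$ in one eigenspace of $A$. Every pair with $A=aI$ is split.

**Theorem 2:** (See F) Fix a pair that is not isotropic. Let $k=2$ if it is split, and $k=1$ otherwise. Then $c_k>0$, and as $T\to0$,
$$\min_U\mathcal E[U]=\mathcal E=(c_k+o(1))\,T^{2k}. \tag{13}$$

Thus no potential leaves a mean-square residual $o(T^4)$ unless the pair is isotropic. In that case every steady state is an exact equilibrium. Both exponents in (13) occur in every dimension $K\ge2$.

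**Identity 2:** (See G) If $\phi$ is a centered Gaussian vector and $A$ is not a multiple of $I$, then
$$\mathcal E\sim8T^2\sum_{i<j}\frac{a_ia_j(a_i-a_j)^2}{a_i+a_j}. \tag{14}$$
If the $\phi_i$ are independent with mean $0$, variance $1$ and fourth moment $3+\zeta$, where $\zeta\ne0$, then
$$\mathcal E\sim4K(K-1)\,\zeta^2\,T^4. \tag{15}$$

Whitening the basis functions therefore brings the entropy production down to order at most $T^4$. Any further gain in order requires isotropic fourth moments, with the restrictions of Corollary 1.

## VI. Conclusion

The two moment tensors used in [1] decide, before training, whether continuous-time SGD has an equilibrium steady state. It does so only when both are rotation invariant, which requires quadratically many inputs and no bias unit. For every other pair, a current persists at every temperature with a steady state. At low temperature, the best potential leaves a mean-square residual of exact order $T^2$ or $T^4$. These currents are invisible when the diffusion matrix is frozen at the minimum.

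The results concern the diffusion (3). They make no claim about the discrete iteration, or about parameters that depend nonlinearly on underlying weights.

## Appendix

### A. Identity 1

*Proof:* First we show that $\nabla^2_\theta U(0)\succ0$. Diagonalizing the covariance of the random matrix $\phi\phi^\top$ gives finitely many matrices $\Xi_l$ with $C(\theta)=\sum_l\Xi_l\theta\theta^\top\Xi_l$. Hence (3) is the generator of the linear equation
$$d\theta=-A\theta\,dt+\sqrt{2T}\Big(A^{1/2}dW+\sum_l\Xi_l\theta\,dW_l\Big),$$
where the Brownian motions are independent. Started at $0$ and conditioned on the scalar motions $W_l$, its solution is a centered Gaussian. The limiting density $\rho$ is therefore even, and its Fourier transform satisfies $\hat\rho\ge0$.

Let $\rho_\delta$ be the convolution of $\rho$ with $N(0,\delta I)$. For $v\ne0$,
$$-\partial_v^2\rho_\delta(0)=(2\pi)^{-K}\int(v\cdot y)^2\hat\rho(y)\,e^{-\delta|y|^2/2}\,dy .$$
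The right side is positive and increases as $\delta\downarrow0$. The left side tends to $-\partial_v^2\rho(0)$, because $\rho$ is smooth and integrable. Thus $\nabla_\theta^2U(0)=-\nabla^2\rho(0)/\rho(0)\succ0$.

By (2) and (4), $J=0$ means
$$D\nabla_\theta U=(A/T+B)\theta=AS\theta. \tag{16}$$
Differentiating at $0$ gives $S=\nabla_\theta^2U(0)$, so $S$ is symmetric and positive definite. Since $AS=A/T+B$ is also symmetric, $A$ and $S$ commute. Substituting $D=A^{1/2}(I+R)A^{1/2}$ and $\nabla_\theta=A^{1/2}\nabla_u$ in (16) gives (7). ∎

### B. Lemma 1

*Proof:* All gradients are taken in $u$.

*Step 1: an extremal direction.* The cubic Taylor term of (7) shows that $A^{-1}R(u)Su$ is a gradient. Choose a joint eigenspace $E$ of $(A,S)$ whose eigenvalues $(a,s)$ minimize the product $a^3s$.

Let $e\in E$, and let $w$ lie in a different joint eigenspace, with eigenvalues $(a',s')$. Symmetry of the Jacobian of $A^{-1}R(u)Su$ at $u=e$, tested on $e$ and $w$, gives
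$$\frac{3s}{a'}\,M(e,e,e,w)=\frac{2s+s'}{a}\,M(e,e,e,w).$$
Suppose $M(e,e,e,w)\ne0$. Then $a'/a=3s/(2s+s')$, and $s'\ne s$ because the eigenspaces differ. The arithmetic-geometric mean inequality gives
$$\frac{a'^3s'}{a^3s}=\frac{27s^2s'}{(2s+s')^3}<1,$$
contrary to the choice of $E$. Hence $M(e,e,e,\cdot)\in E$ for all $e\in E$.

Now let $e$ maximize $M(e,e,e,e)$ on the unit sphere of $E$. Then
$$M(e,e,e,\cdot)=(1+p)e,\qquad p=\operatorname{Var}[(\psi\cdot e)^2]\ge0 .$$
The space $e^\perp$ is invariant under $A$, $S$ and $M(e,e,\cdot,\cdot)$. Let $N\succeq0$ be the restriction of the last matrix to $e^\perp$. For $u=te+w$ with $w\perp e$, the blocks of $R(u)$ are
$$R_{ee}=pt^2+w^\top Nw,\qquad R_{\perp e}=t(2N-I)w+O(|w|^2),\qquad R_{\perp\perp}=t^2N+O(|w|). \tag{17}$$

*Step 2: the defect.* Define $Q$ by (8) with $\epsilon=pa/s$, so that $Q(te+w)=pt^2+Q(w)$. Both $A^{-1}RSu$ and $QA^{-1}Su$ are gradients. Hence
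$$Z(u):=(R-QI)Su=A\nabla\Psi$$
for a quartic form $\Psi$. By (17),
$$Z_\perp=t^2\big[(N-pI)S+s(2N-I)\big]w+O(|w|^2), \tag{18}$$
$$Z_e=t\big[s\,w^\top Nw-sQ(w)+w^\top(2N-I)Sw\big]+O(|w|^3). \tag{19}$$

The lemma asserts that $\Psi=0$, so suppose otherwise. Since $\nabla\Psi$ vanishes on the line $\mathbb Re$,
$$\Psi(te+w)=t^{4-d}h(w)+O(|w|^{d+1}),$$
where $h\ne0$ is a form of degree $d\in\{2,3,4\}$.

Let $U_0$ be a function of $u^\top A^{-1}Su$ with $A\nabla U_0=Su/(1+Q)$, and put $V=U_0-U$. Equation (7) becomes
$$(I+R)A\nabla V=\frac{A\nabla\Psi}{1+Q}.$$
It follows that $\nabla V=O(|w|^{d-1})$. After subtracting a constant, $V=v(t,w)+O(|w|^{d+1})$, where $v$ is a form of degree $d$ in $w$ with smooth coefficients in $t$.

Write $\tau=1+pt^2$. The $e^\perp$ component of the last equation at order $d-1$, and its $e$ component at order $d$, are
$$(I+t^2N)A\nabla_wv=t^{4-d}\tau^{-1}A\nabla h, \tag{20}$$
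$$\tau\,\partial_tv+a^{-1}t\,w^\top(2N-I)A\nabla_wv=(4-d)\,t^{3-d}\tau^{-1}h. \tag{21}$$

*Step 3: the poles.* Let $\Pi_m$ be the spectral projection of $N$ for the value $m$, taken to be zero if $m$ is not an eigenvalue. By (20),
$$\nabla_wv=\frac{t^{4-d}}{\tau}\sum_m\frac{A^{-1}\Pi_mA\nabla h}{1+mt^2}.$$
The functions $(1+mt^2)^{-1}$ are linearly independent, so each numerator is the gradient of a form $h_m$ of degree $d$. Thus
$$h=\sum_mh_m,\qquad v=\frac{t^{4-d}}{\tau}\sum_m\frac{h_m}{1+mt^2}.$$

Equation (21) is now an identity of rational functions of $t$. If $m\notin\{0,p\}$ and $h_m\ne0$, its first term has a double pole at $t=i/\sqrt m$. The other terms have at most simple poles there, so this is impossible. Therefore
$$v=t^{4-d}\big(h_0\tau^{-1}+h_p\tau^{-2}\big),$$
where the second term is omitted if $p=0$.

Let $\mathcal A=a^{-1}w^\top A\nabla_w$. In an eigenbasis of $A$, this operator is diagonal on monomials of degree $d$, with positive eigenvalues. Substituting $v$ in (21), using $NA\nabla h_m=mA\nabla h_m$, and dividing by $t^{5-d}$ gives
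$$-\tau^{-1}\big[(d-2)p+\mathcal A\big]h_0+\tau^{-2}\big[(2p-1)\mathcal A-4p\big]h_p=0 .$$
Each term must vanish. The first operator in brackets is invertible, so $h_0=0$. Since $h\ne0$, it follows that $p>0$, $h=h_p$, and
$$r\,\mathcal Ah=4p\,h,\qquad r:=2p-1>0. \tag{22}$$

*Step 4: contradiction with extremality.* Write $\Pi=\Pi_p$, which is nonzero. By (18), $\Pi Z_\perp=t^2sr\,\Pi w+O(|w|^2)$. Hence $d=2$ and
$$A\nabla h=\Pi A\nabla h=sr\,\Pi w .$$
The Hessian $srA^{-1}\Pi$ of $h$ is symmetric, so $\Pi$ commutes with $A$.

Choose a unit vector $w$ in the range of $\Pi$ with $Aw=a'w$. Then $h(w)=sr/(2a')$ and $(\mathcal Ah)(w)=2(a'/a)h(w)$. Equation (22) gives
$$\lambda:=a'/a=2p/r>1 .$$
Put $\bar s=w^\top Sw$, so that $sQ(w)=r\bar s/2$. Comparing (19) with $Z_e=a\,\partial_t\Psi$ at second order in $w$ gives
$$\frac{sr^2}{2p}=2a\,h(w)=sp+\frac{r\bar s}{2},\qquad\text{that is,}\qquad \frac{\bar s}{s}=\frac2\lambda-\lambda .$$
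The $a'$-eigenspace of $A$ is invariant under $S$. It therefore contains an eigenvector of $S$ with eigenvalue $s'\le\bar s$. But then
$$\frac{a'^3s'}{a^3s}\le\lambda^2(2-\lambda^2)=1-(\lambda^2-1)^2<1,$$
contrary to the choice of $E$. Hence $\Psi=0$. ∎

### C. Theorem 1

*Proof:* Suppose the steady state is an equilibrium. By Identity 1, choose orthonormal coordinates with $A=\operatorname{diag}(a_i)$ and $S=\operatorname{diag}(s_i)$, where all $s_i>0$. Put $q_i=\epsilon s_i/a_i$. Component $i$ of (8) reads
$$\sum_{j,k,l}M_{ijkl}\,\frac{s_j+s_k+s_l}{3}\,u_ju_ku_l=u_i\sum_j(q_js_i+s_j)u_j^2 .$$
Thus $M_{ijkl}=0$ unless its indices form two equal pairs. The remaining entries are
$$M_{iiii}=1+q_i,\qquad M_{iijj}=\frac{q_js_i+s_j}{s_i+2s_j}\quad(i\ne j). \tag{23}$$
For $i\ne j$, define
$$n_{ij}:=2M_{iijj}-1=\frac{(2q_j-1)s_i}{s_i+2s_j}. \tag{24}$$

Since $n_{ij}=n_{ji}$, all the numbers $2q_j-1$ and $n_{ij}$ have the same sign. If that sign were negative, then
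$$|\operatorname{Cov}(\psi_1^2,\psi_2^2)|=1-M_{1122}>\tfrac12>\sqrt{q_1q_2}=\sqrt{\operatorname{Var}(\psi_1^2)\operatorname{Var}(\psi_2^2)},$$
which violates the Cauchy–Schwarz inequality. Hence $q_j\ge\frac12$, $n_{ij}\ge0$ and $\epsilon>0$.

The definition of $S$ and equation (2) give
$$s_i=\frac1T+2\sum_ka_kM_{iikk}-a_i-\operatorname{tr}A=\frac1T+2a_iq_i+\sum_{k\ne i}a_kn_{ik}.$$
Dividing by $s_i$, one obtains for every $i$
$$1-2\epsilon=\frac1{Ts_i}+\sum_{k\ne i}\frac{a_kn_{ik}}{s_i}. \tag{25}$$

Suppose $s_i<s_j$, and compare the right sides of (25) for $i$ and $j$. The temperature term is strictly larger for $i$. By (24), each term with $k\notin\{i,j\}$ is at least as large for $i$.

For the remaining terms, write $m=M_{iijj}$ and $n=n_{ij}$. Equation (23) gives $q_js_i=ms_i+ns_j$ and $q_is_j=ms_j+ns_i$. Therefore
$$a_js_j=\frac{\epsilon s_is_j}{n+ms_i/s_j}\ge\frac{\epsilon s_is_j}{n+ms_j/s_i}=a_is_i,$$
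and so $a_jn/s_i\ge a_in/s_j$. The right side of (25) is thus strictly larger for $i$ than for $j$, a contradiction.

All $s_i$ are therefore equal. By (24), all $q_i$ equal one number $q$, and then all $a_i$ are equal. Equation (23) becomes (5) with $\kappa=(1+q)/3$.

Conversely, assume (5). The generator is invariant under the orthogonal group, and by uniqueness so is any steady state. Its current is radial and has zero flux through every centered sphere. Hence $J=0$, which proves Part 1.

For Part 2, equations (1), (2) and (5) give
$$D\theta=a\big(1+a(3\kappa-1)|\theta|^2\big)\theta,\qquad B=a^2\big[2\kappa(K+2)-K-1\big]I .$$
The solution of (16) is $U=\frac{\nu+K}{2}\log\big(1+a(3\kappa-1)|\theta|^2\big)$, up to a constant. The function $e^{-U}$ is integrable exactly when $\nu>0$. For $\nu>2$, each coordinate of $\theta$ has variance $1/[a(3\kappa-1)(\nu-2)]$, which gives (9). ∎

### D. Corollary 1

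*Proof:* By Theorem 1, condition (5) holds. For $v\ne0$,
$$\operatorname{Var}[(\phi\cdot v)^2]=(3\kappa-1)a^2|v|^4>0,$$
so $\phi\cdot v$ is not constant. For a symmetric matrix $X\ne0$,
$$\langle(\phi^\top X\phi)^2\rangle=\kappa a^2\big[(\operatorname{tr}X)^2+2\operatorname{tr}X^2\big]>0 .$$
The matrices $\phi(x)\phi(x)^\top$ therefore span all symmetric matrices. This requires at least $K(K+1)/2$ inputs.

For the constructions, let $\phi$ be uniform on a finite set of unit vectors, and let $\phi'$ be an independent copy. The squared distance between the fourth moment tensor of $\phi$ and that of the uniform law on the sphere is
$$\langle(\phi\cdot\phi')^4\rangle-\frac3{K(K+2)}.$$
If this vanishes, contraction gives $A=I/K$, and the pair is isotropic. Direct substitution shows that it vanishes for two known families:

- Unit vectors along $K(K+1)/2$ equiangular lines with squared cosine $1/(K+2)$. These exist for $K=2,3,7,23$ [17].
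- The union of $K/2+1$ orthonormal bases, with squared inner product $1/K$ between vectors of different bases. These exist when $K$ is a power of $4$ [18].

Orthogonal projection preserves (5). Projecting the second family from a dimension $4^j\in[K,4K)$ gives $O(K^2)$ inputs for every $K$. In all cases, Theorem 1 gives an equilibrium for small $T$. ∎

### E. Lemma 2

*Proof:* In this section and the next, put $z=\theta/\sqrt T$, and let $\rho$ denote the density of $z$. The generator becomes
$$L=\sum_{i,j}(D_T)_{ij}\partial_i\partial_j-Az\cdot\nabla,\qquad D_T=A+TC(z).$$
Define
$$\omega=D_T^{-1}(A+TB)z,\qquad X=\omega+\nabla\log\rho,\qquad \|Y\|^2=\int Y^\top D_TY\,\rho\,dz .$$
Equations (4) and (10) become
$$\operatorname{div}(\rho D_TX)=0,\qquad \mathcal E[U]=\|\omega-\nabla U\|^2,\qquad \mathcal E=\|X\|^2. \tag{26}$$

*Moments.* For each integer $q\ge1$, there are constants $c,c'>0$ such that, for all small $T$,
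$$L(1+|z|^2)^q\le c'-c(1+|z|^2)^q .$$
By the Lyapunov criterion [14, 15], a steady state exists and $\int(1+|z|^2)^q\rho\le c'/c$. Stationarity may therefore be tested against any fixed polynomial once $T$ is small. Testing against $H_n$ gives
$$\Big(\sum_ia_in_i\Big)\int H_n\,\rho=T\int\sum_{i,j}C_{ij}\,\partial_i\partial_jH_n\;\rho=O(T).$$
Hence every fixed moment of $\rho$ converges to that of $\gamma$, and $\rho\to\gamma$ weakly.

*Finiteness.* The density solves
$$\sum_{i,j}(D_T)_{ij}\partial_i\partial_j\rho+(A+2TB)z\cdot\nabla\rho+\operatorname{tr}(A+TB)\,\rho=0 .$$
Near a point $z_0$, substitute $z=z_0+\delta(1+|z_0|)^{-2}D_T(z_0)^{1/2}y$ with $|y|\le1$. We have $D_T\succeq A$, and $D_T$ is quadratic in $z$. So for a small fixed $\delta$, the equation in $y$ is uniformly elliptic, with coefficients bounded in $C^1$ uniformly in $z_0$.

For positive solutions of such equations, the Harnack inequality and the interior gradient estimate [21] give $|\nabla_y\rho|\le\mathrm{const}\cdot\rho$ at $y=0$. Thus
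$$|D_T^{1/2}\nabla\log\rho|\le\mathrm{const}\cdot(1+|z|)^2 .$$
Also $\omega^\top D_T\omega\le\mathrm{const}\cdot|z|^2$. Since the fourth moment of $\rho$ is finite, $\|X\|<\infty$.

*Orthogonality.* By (26), $X$ is orthogonal to $\nabla V$ for every smooth compactly supported $V$. Let $\chi_r=\chi(z/r)$ be a standard cutoff. The function $\nabla\chi_r^\top D_T\nabla\chi_r$ is uniformly bounded and supported in $|z|\ge r$, so $\|\nabla\chi_r\|\to0$. Orthogonality therefore extends to bounded smooth $V$ with $\|\nabla V\|<\infty$. Replacing $V$ by $r\arctan(V/r)$ and letting $r\to\infty$ removes the boundedness assumption.

If $\mathcal E[U]<\infty$, apply this to $V=U+\log\rho$. It gives $\mathcal E[U]=\mathcal E+\|\nabla V\|^2\ge\mathcal E$. ∎

### F. Theorem 2

*Proof:*

*Step 1: $\omega_k$ is the first field in (11) that is not a gradient.* Put $u=A^{1/2}z$ and $P(u)=M(u,u,u,u)-|u|^4=\operatorname{Var}[(\psi\cdot u)^2]$. Then
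$$R=\tfrac1{12}\nabla^2P+\tfrac13\big(|u|^2I-uu^\top\big),\qquad Ru=\tfrac14\nabla P .$$
The top-degree part of $\omega_j$ is $(-A^{-1}C)^jz$. It is a gradient in $z$ exactly when $A^{-1}R^ju$ is a gradient in $u$.

For $j=1$, this means that $\nabla^2P$ commutes with $A$, which is equivalent to the pair being split. For a split pair and $a_i\ne a_j$, no monomial $u_l^2u_iu_j$ occurs in $P+|u|^4$. So $B_{ij}=0$, and $A^{-1}Bz$ is also a gradient. Hence $\omega_1$ is a gradient if and only if the pair is split.

Now suppose that the pair is split and that $\omega_2$ is a gradient. We have
$$4R^2u=\tfrac1{24}\nabla|\nabla P|^2+\tfrac13\big(|u|^2\nabla P-4Pu\big).$$
The function $|\nabla P|^2$ also splits over the eigenspaces, so $A^{-1}\nabla|\nabla P|^2$ is a gradient. Therefore $A^{-1}(|u|^2\nabla P-4Pu)$ is a gradient. Symmetry of its Jacobian gives
$$\Big(\frac1{a_i}+\frac2{a_j}\Big)u_j\,\partial_iP=\Big(\frac1{a_j}+\frac2{a_i}\Big)u_i\,\partial_jP. \tag{27}$$

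If $a_i\ne a_j$, the two sides have degrees one and three in the variables of the $a_j$-eigenspace, so both vanish. If $A$ had two distinct eigenvalues, this would give $P=0$. Then $\psi\psi^\top=I$ almost surely, which is impossible for $K\ge2$.

So $A=aI$, and (27) says that $P$ is rotation invariant. The pair is then isotropic, contrary to the hypothesis. This completes Step 1.

*Step 2: decomposition of $\omega_k$.* Put $V=\sum_n\bar g_nH_n$ and $Y=\omega_k-\nabla V$. Since $\int\partial_iH_n\,\partial_iH_{n'}\,\gamma=n_i\delta_{nn'}$, we have $\int Y^\top A\nabla H_n\,\gamma=0$ for all $n$. Consequently
$$\operatorname{div}(\gamma AY)=0,\qquad \int\omega_k^\top AY\,\gamma=\int Y^\top AY\,\gamma=c_k. \tag{28}$$
By Step 1, $Y\ne0$, so $c_k>0$.

There is an antisymmetric polynomial matrix $\Omega_*$ with $\operatorname{div}(\gamma\Omega_*)=\gamma AY$. Indeed, the Fourier transform of $\gamma AY$ is $F(y)e^{-|y|^2/2}$, where $F$ is a polynomial field with $y\cdot F=0$. Each homogeneous part of $F$, of degree $d$, satisfies
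$$(d+1)F_i=\sum_j(\partial_jF_i-\partial_iF_j)\,y_j .$$
Inverting the transform and taking real parts gives $\Omega_*$.

*Step 3: upper bound.* Iterating $D_T^{-1}A=I-TD_T^{-1}C$ gives the exact formula
$$\omega=z+\sum_{j=1}^kT^j\omega_j+T^{k+1}D_T^{-1}A\,\omega_{k+1}. \tag{29}$$
By Step 1, there is a polynomial $U$ with
$$\omega-\nabla U=T^k\big(Y+TD_T^{-1}A\,\omega_{k+1}\big).$$
Lemma 2, the inequality $D_T\succeq A$ and the convergence of moments give $\mathcal E\le(c_k+o(1))T^{2k}$. In particular, $\|X\|\to0$.

*Step 4: lower bound.* Let $\Omega$ be a smooth, compactly supported, antisymmetric matrix field. Gradients integrate to zero against $\operatorname{div}(\rho\Omega)$. By (29) and weak convergence,
$$\int X\cdot\operatorname{div}(\rho\Omega)=-\int\rho\sum_{i,j}\Omega_{ij}\,\partial_j(\omega)_i=T^k\Big(\int\omega_k\cdot\operatorname{div}(\gamma\Omega)+o(1)\Big),$$
where $(\omega)_i$ is component $i$ of $\omega$.

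Also $\rho^{-1}\operatorname{div}(\rho\Omega)=\operatorname{div}\Omega+\Omega(X-\omega)$. Here $\|X\|\to0$, and $\omega\to z$ uniformly on the support of $\Omega$. The Cauchy–Schwarz inequality therefore gives
$$\liminf_{T\to0}\frac{\mathcal E}{T^{2k}}\ \ge\ \frac{\big(\int\omega_k\cdot\operatorname{div}(\gamma\Omega)\big)^2}{\int\big|A^{-1/2}(\operatorname{div}\Omega-\Omega z)\big|^2\,\gamma},$$
whenever the denominator is nonzero. Take $\Omega=\chi_r\Omega_*$ and let $r\to\infty$. By (28), the right side tends to $c_k^2/c_k=c_k$. ∎

### G. Identity 2

*Proof:* Adding a polynomial gradient to $\omega_k$ does not change (12). Write $\equiv$ for equality of vector fields modulo such gradients, and let $e_i$ be the coordinate multi-indices. A multi-index $n$ supported on $\{i,j\}$ contributes to (12) the amount
$$\frac{a_in_i\,a_jn_j}{a_in_i+a_jn_j}\,(g_{n,i}-g_{n,j})^2. \tag{30}$$

For Gaussian $\phi$, one has $C=(z^\top Az)A+Azz^\top A$ and $B=3A^2+(\operatorname{tr}A)A$. Hence
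$$\omega_{1,i}\equiv-2\sum_{j\ne i}a_jz_i(z_j^2-1)=-2\sum_{j\ne i}a_j\,\partial_iH_{2e_i+2e_j}.$$
By (30), each pair $i<j$ contributes $8a_ia_j(a_i-a_j)^2/(a_i+a_j)$ to $c_1$. The sum is positive, so $k=1$, and (14) follows.

For the independent basis functions, $A=I$ and the pair is split but not isotropic, so $k=2$. The matrix $B$ is a multiple of $I$, and
$$C=|z|^2I+zz^\top+\zeta\operatorname{diag}(z_i^2).$$
Since $Cz$ is a gradient, $\omega_2\equiv C^2z$. Discard $4|z|^4z$, as well as the terms of component $i$ that depend only on $z_i$. This leaves
$$\omega_{2,i}\equiv\zeta\sum_{j\ne i}\big(3z_i^3z_j^2+z_iz_j^4\big).$$
Subtract the gradient of $\frac\zeta2\sum_{i\ne j}z_i^2z_j^4+\frac{3\zeta}2\sum_{i<j}z_i^2z_j^2$, and again adjust the terms that depend only on $z_i$. Then
$$\omega_{2,i}\equiv\zeta\sum_{j\ne i}(z_i^3-3z_i)(z_j^2-1)=\sqrt3\,\zeta\sum_{j\ne i}\partial_iH_{4e_i+2e_j}.$$
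By (30), each ordered pair $(i,j)$ contributes $\frac{4\cdot2}{6}\cdot3\zeta^2=4\zeta^2$ to $c_2$. This proves (15). ∎
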